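# Optimal Depth for Sobolev Approximation by Leaky-ReLU MLPs of Width min(n+m, max(2n+2, m))

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how deep a very narrow multilayer perceptron (MLP) must be in order to approximate a smooth function together with its derivative. The activation is Leaky-ReLU with one fixed slope, or a $C^1$ rounding of it used together with its inverse. Consider the unit ball of maps $[0,1]^n\to\mathbb R^m$ of Hölder smoothness $s$. We prove that MLPs of depth $L$ and width $\min(n+m,\max(2n+2,m))$ have worst-case error of exact order $L^{-2s/n}$ in the uniform norm and, when $s>1$, of exact order $L^{-2(s-1)/n}$ in the $W^{1,\infty}$ norm. No larger fixed width improves these rates. For $m=1$ and for $m\ge 2n+2$, no smaller width is universal. For every pair $(n,m)$ and $s>1$, we also obtain these rates at Hwang's width $\Omega(n,m)$, which is the exact $W^{1,\infty}$ minimum width for the rounded activation. This second result covers the Hölder targets in a $C^1$-open dense set, with constants that depend on the target. The proofs use reversible computation in neurons that are already occupied, and integer programming in fixed dimension.

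## 1 Introduction

A minimum width theorem identifies the narrowest MLPs that can approximate every target when depth is unlimited. To guide the choice of an architecture, it must be paired with a depth bound. If removing the last few neurons made the required depth explode, the threshold would say little about networks of reasonable size.

Hwang (2025) studied minimum width in the $W^{1,\infty}$ norm, motivated by losses that involve derivatives. He expressed it through a geometric quantity $\Omega(n,m)$, proved that
$$\Omega(n,m)\le\min(n+m,\max(2n+1,m)),$$
and established equality for infinitely many pairs. His arguments give no depth bound. He left open how the depth depends on the accuracy and on the smoothness of the target.

Optimal rates are known for wider networks. They rely on bit extraction, which keeps intermediate results in additional neurons. At the minimum width those neurons are missing. At width $n+1$, the input and the running output fill the entire layer. Below width $n+m$, the input must be overwritten before the output is complete. The Sobolev norm adds a further difficulty: a slightly misplaced kink can cause a large error in the derivative.

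We show that these obstacles cost only a constant factor in depth. For the activations of Section 3.2, our contributions are as follows:

- We prove that a network can evaluate a spline with circuit-computable coefficients and add it to an occupied neuron, using no additional neuron. A table of $N$ bits costs $O(\sqrt N)$ layers. (Theorem 4.4)
- We determine the worst-case rates over Hölder balls in $L^\infty$ and $W^{1,\infty}$, without logarithmic factors, at width $\min(n+m,\max(2n+2,m))$. In particular, width $n+1$ is rate-optimal for scalar targets. (Theorem 4.1)
- For all $n,m$ and smoothness $s>1$, we prove the same rates at width $\Omega(n,m)$ for Hölder targets in a $C^1$-open dense set, with target-dependent constants. The proof does not require the value of $\Omega(n,m)$. (Theorem 4.2)

## 2 Related Work

**Minimum width.** Hanin & Sellke (2017), Johnson (2018) and Kidger & Lyons (2020) established the basic bounds in the uniform norm. Hwang (2023; 2025) reduced the problem to approximation by embeddings. Chu & Weinkove (2026) showed that the uniform minimum width of ReLU and Leaky-ReLU networks is $n+m$ when $m\le n$ and $n\in\{2,3,4,7,8\}$.

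**Rates for function values.** Yarotsky (2018) obtained the optimal uniform rate for continuous scalar functions at width $2n+10$. Yarotsky & Zhevnerchuk (2020) and Lu et al. (2021) treated higher smoothness up to logarithmic factors. Siegel (2023) obtained sharp rates at width $25n+31$; see also Nagler (2026). The closest work is that of Liu & Chen (2024). For continuous scalar functions, they reach the optimal ReLU rate at width $n+1$ in $L^p$ with $p<\infty$, and at width $n+11$ in the uniform norm. The preprint arXiv:2612.08525 gives $L^p$ bounds at width $\max(n,m)+1$.

**Rates for derivatives.** Gühring et al. (2020) proved Sobolev-norm bounds, and Yang et al. (2023) obtained nearly optimal $W^{1,\infty}$ rates. Their networks are much wider than the minimum.

**Techniques.** Bit extraction is due to Bartlett et al. (1998). Repeated folding appears in Telgarsky (2016) and Yarotsky (2017), and the latter also derives lower bounds from VC dimension. Coding a smooth function with a bounded number of bits per cell goes back to Kolmogorov & Tikhomirov (1959). We use the uncomputation method of Bennett (1973) and the simulation of stacks by planar maps of Moore (1991). Computing in occupied registers is the theme of Ben-Or & Cleve (1992) and Buhrman et al. (2014). Building a shear from an activation and its inverse follows Hwang (2025, Lemma C.5). Our factorization of embeddings uses the method of Andersén (1990) and Forstnerič & Rosay (1993).

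## 3 Notation and Definition

Write $I=[0,1]^n$ and $x_{i:j}=(x_i,\dots,x_j)$. The letters $c,C$ denote positive constants that may change from line to line, including when they are exponents. Unless stated otherwise, they depend only on the dimensions, the smoothness and the activation.

### 3.1 Function Spaces

On a cube, $W^{0,\infty}$ carries the supremum norm. The $W^{1,\infty}$ norm is equivalent to the supremum norm plus the Lipschitz constant.

For $s=l+\alpha$ with $l\in\mathbb N_0$ and $0<\alpha\le1$, let $\mathcal H^s=C^{l,\alpha}$ with its usual norm.

### 3.2 Activation Function

Fix $\beta\in(0,1)$. Let $\rho$ be one of the following two functions:

- *Sharp case:* $\rho(t)=\max(t,0)$.
- *Rounded case:* $\rho(t)=(t+1)^2/4$ for $|t|\le1$, and $\rho(t)=\max(t,0)$ otherwise.

The second is the convolution of the first with $\frac12\mathbf 1_{[-1,1]}$. Put
$$\sigma(t)=\beta t+(1-\beta)\rho(t).$$
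Each neuron uses $\sigma$ or $\sigma^{-1}$. In the sharp case $\sigma^{-1}(t)=-\beta^{-1}\sigma(-t)$, so these are ordinary Leaky-ReLU networks with the single slope $\beta$. All results hold in both cases.

We write $\rho_\delta(t)=\delta\rho(t/\delta)$ and $\sigma_\delta(t)=\delta\sigma(t/\delta)$.

### 3.3 Deep Narrow MLP

Let $\Delta_{n,m,w}(L)$ be the set of MLPs from $\mathbb R^n$ to $\mathbb R^m$ with at most $L$ hidden layers, at most $w$ neurons in each, and an affine output layer. The weights are arbitrary real numbers.

For $w\ge m$, let $\mathcal O_w\subset C^1(I;\mathbb R^m)$ consist of the maps formed by the first $m$ coordinates of a $C^1$ embedding $I\to\mathbb R^w$. This set is open, because embeddings form an open set.

Hwang's $\Omega(n,m)$ is the least $w$ for which $\mathcal O_w$ is dense. This agrees with his definition, since the other coordinates can be scaled towards zero. We have $\Omega(n,m)>n$, because a coordinate of an embedding into $\mathbb R^n$ has no interior maximum.

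### 3.4 Programs and Shears

A *program of length $L$* on $\mathbb R^d$ is a composition of affine bijections and at most $L$ maps that apply $\sigma$ or $\sigma^{-1}$ to one coordinate. It is a homeomorphism, and its inverse is a program of the same length.

On any compact set, such a program equals an MLP of width $d$ and depth $L$. Indeed, $\sigma(t)=t$ for $t\ge1$, so a large bias carries an idle coordinate through a layer unchanged.

**Definition 3.1 (Cost).** For continuous $u:\mathbb R^d\to\mathbb R$, the *shear* by $u$ is
$$S_u(x,y)=(x,y+u(x)).$$
For $X\subset\mathbb R^d$, we write $\operatorname{cost}_X(u)\le L$ if, on each compact subset of $X\times\mathbb R$, some program of length $L$ on $\mathbb R^{d+1}$ equals $S_u$. We omit $X$ when $X=\mathbb R^d$.

The equality is exact, and $y$ may hold any value initially.

## 4 Approximation Rates

### 4.1 Problem Formulation and Results

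For $k\in\{0,1\}$, we study
$$E_k(f;w,L)=\inf_{N\in\Delta_{n,m,w}(L)}\|f-N\|_{W^{k,\infty}(I)}.$$

**Theorem 4.1.** *Let $n,m\ge1$, $k\in\{0,1\}$ and $s>k$. Fix $w\ge\min(n+m,\max(2n+2,m))$. Then, for all $L\ge1$,*
$$cL^{-2(s-k)/n}\le\sup_{\|f\|_{\mathcal H^s(I;\mathbb R^m)}\le1}E_k(f;w,L)\le CL^{-2(s-k)/n}.\tag{1}$$

**Theorem 4.2.** *Let $n,m\ge1$, $k\in\{0,1\}$ and $s>1$. Fix $w\ge\Omega(n,m)$, so that $\mathcal O_w$ is open and dense in $C^1(I;\mathbb R^m)$. Every $f_0\in\mathcal O_w\cap\mathcal H^s$ is the center of an $\mathcal H^s$-ball such that (1) holds with the supremum taken over that ball. The radius and the constants depend on $f_0$.*

**Remark 4.3.** The width in Theorem 4.1 is the smallest universal width in the following cases:

- $m=1$ (Johnson, 2018);
- $m\ge2n+2$, since a narrower network takes values in a hyperplane;
- $m\le n$ and $n\in\{2,3,4,7,8\}$, in the sharp case (Chu & Weinkove, 2026).

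In the rounded case, width $\Omega(n,m)-1$ is not universal in $W^{1,\infty}$ (Hwang, 2025, Proposition 4.5). Theorem 4.2 is then at the exact minimum width for every pair $(n,m)$.

Both upper bounds also hold for ReLU with one additional neuron, because each sharp activation in a program is a combination of two ReLUs.

### 4.2 Computing Without a Spare Neuron

We use Boolean circuits whose gates may be arbitrary Boolean functions. The *size* $S$ counts inputs, gates and wires. A gate with $q$ inputs has weight $2^{q/2}$, and the *weight* $W$ of the circuit is the sum over its gates. Thus a table of $N$ bits has weight about $\sqrt N$.

A circuit *computes* a real function $v$ of an integer vector $Q$ if it reads the binary digits of $Q$ and $v(Q)$ is a fixed linear combination of its output bits.

Let $B$ be the cardinal B-spline of a fixed order $r\ge\max(4,s+1)$, supported on $[0,r]$. In any dimension, put $\Phi(x)=\prod_iB(x_i)$.

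**Theorem 4.4.** *Let $X=[-2^K,2^K]^d$. Suppose a circuit of size $S$ and weight $W$ computes $v:X\cap\mathbb Z^d\to[-2^K,2^K]$. Put $g=\sum_Qv(Q)\Phi(\cdot-Q)$. Then there is a Lipschitz function $\hat g$ with*
$$\|\hat g-g\|_{W^{1,\infty}(\mathbb R^d)}\le2^{-K},\qquad \operatorname{cost}_X(\hat g)\le C\big(W+(S+K)^C\big).$$

The proof stores bits in the integer parts of the neurons and leaves their fractional parts untouched. The computation permutes a lattice of disjoint boxes. We change the output inside the boxes and then reverse the computation. Points between the boxes follow complicated trajectories, but injectivity keeps them out of the boxes. They therefore return exactly to their starting positions and cause no derivative error. The proof is in Appendix C.1.

**Lemma 4.5.** *Let $\|u\|_{\mathcal H^s(I)}\le1$ and $J\ge1$. There is a spline $u_J=\sum_Qv(Q)\Phi(2^J\cdot-Q)$, supported in a fixed cube and with $|v|\le C$, such that*
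$$\|u-u_J\|_{W^{k,\infty}(I)}\le C2^{-J(s-k)}\qquad(k\in\{0,1\},\ k<s).\tag{2}$$
*The coefficients have $O(J)$ binary digits. A circuit of size $CJ^C$ and weight $C2^{Jn/2}$ outputs these digits.*

The proof is in Appendix C.2. Extend $v$ by zero, apply Theorem 4.4 with $K$ a sufficiently large multiple of $J$, and rescale. This gives the following.

**Corollary 4.6.** *Under the same assumptions, there is a Lipschitz function $\hat u$ that satisfies (2) in place of $u_J$ and has $\operatorname{cost}_I(\hat u)\le C2^{Jn/2}$.*

## 5 Calculation of the Rates

For the upper bounds, it suffices to achieve error $C2^{-J(s-k)}$ at depth $C2^{Jn/2}$ for all large $J$. We use the following consequence of the chain rule, valid for $u\in C^1$ and Lipschitz $\hat u,Z,\hat Z$:
$$\begin{aligned}\operatorname{Lip}(\hat u\circ\hat Z-u\circ Z)\le{}&\|D\hat u-Du\|_\infty\operatorname{Lip}\hat Z+\|Du\|_\infty\operatorname{Lip}(\hat Z-Z)\\&+\|Du\circ\hat Z-Du\circ Z\|_\infty\operatorname{Lip}Z.\end{aligned}\tag{3}$$
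Here $Z$ and $\hat Z$ are defined on $I$, and the first two supremum norms are taken on an open set containing their images.

### 5.1 Upper Bound in Theorem 4.1

At width $n+m$, start from $(x,0)$ and apply Corollary 4.6 once for each output.

At width $\max(2n+2,m)$, we overwrite the coordinates one at a time. Before each step, $x$ must be recovered from the other coordinates. The target may be highly degenerate, so tabulating this inverse could take far more than $2^{Jn}$ bits. Instead, we perturb the target so that one efficient algorithm recovers $x$ without knowing the target.

For $H$ a power of two, let $\mathcal P_H$ be the set of affine maps $P(x)=Mx+b$ from $\mathbb R^n$ to $\mathbb R^D$ whose coefficients lie in $H^{-2}\mathbb Z\cap[-H,H]$.

**Lemma 5.1 (Decoding).** *Let $D\ge2n+1$. There are an integer $a$ and a polynomial-time algorithm with the following property for all large $H$. Draw $A_0$ uniformly from $[-1/H,1/H]^{D\times n}$. With probability at least $1-1/H$, the following holds for every rational matrix $A$ with $\|A-A_0\|\le H^{-a}$.*

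*Suppose $z$ is rational and*
$$|z-P(x)-Ax|\le H^{-a}$$
*for some $P\in\mathcal P_H$ and $x\in I$. Given only $H$, $A$ and $z$, the algorithm returns $\hat x$ with $|\hat x-x|\le1/H$.*

**Proposition 5.2.** *Let $w\ge2n+2$, $s>k$ and $\|f\|_{\mathcal H^s(I;\mathbb R^w)}\le1$. Then $E_k(f;w,C2^{Jn/2})\le C2^{-J(s-k)}$.*

Both proofs are in Appendix D. Padding the target with zero coordinates completes the upper bound in Theorem 4.1.

### 5.2 Upper Bound in Theorem 4.2

The next lemma factors an embedding into shears that depend on only $n$ variables. This is why the exponent involves $n$ rather than $w$.

**Lemma 5.3 (Factorization).** *Let $w>n$ and $s>1$, and let $G\in\mathcal H^s(I;\mathbb R^w)$ be an embedding. Then $G$ is obtained from $x\mapsto(x,0)$ by finitely many affine bijections and maps*
$$z\mapsto z+u(z_{1:n})e_{n+1},$$
*where $u$ is locally in $\mathcal H^s$. On a small $\mathcal H^s$-ball around $G$, the affine maps and the number of factors can be kept fixed, with the functions $u$ uniformly bounded in $\mathcal H^s$ on each compact cube.*

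The proof is in Appendix E.

Let $f_0\in\mathcal O_w\cap\mathcal H^s$, and choose $g$ such that $(f_0,g)$ is an embedding. By openness, we may take $g$ smooth. For $f$ near $f_0$, factor $(f,g)$ by Lemma 5.3. Replace each shear by the one from Corollary 4.6, rescaled to a cube containing a neighborhood of its arguments.

Put $h=2^{-J}$. By induction over the factors, the error in values is $O(h^s)$ and its Lipschitz constant is $O(h^{s-1})$. The second claim follows from (3), whose last term is
$$O\big(h^{s\min(1,s-1)}\big)=O(h^{s-1}).$$
The total depth is $O(2^{Jn/2})$. ∎

### 5.3 Lower Bound

**Proposition 5.4.** *Fix any width $w$, any ball of positive radius in $\mathcal H^s(I;\mathbb R^m)$, and $k\in\{0,1\}$ with $k<s$. The supremum of $E_k(f;w,L)$ over the ball is at least $cL^{-2(s-k)/n}$, where $c$ also depends on the radius.*

*Proof.* It suffices to consider one output. We first show that the sets
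$$\{(x,x',t)\in I\times I\times\mathbb R:N(x)-N(x')>t\}$$
form a class of VC dimension $O(L^2)$.

Pad all networks to the same architecture, and encode each choice between $\sigma$ and $\sigma^{-1}$ by the sign of a parameter. There are $O(L)$ parameters and $2^{O(L)}$ choices of activation pieces. For each choice, the branch conditions and the final test are sign conditions on polynomials in the parameters, the inputs and $O(L)$ nested square roots. Square roots occur only in the rounded case.

Give each root half the degree of its radicand. All degrees are then $2^{O(L)}$. The sign of $p+q\sqrt t$ is determined by the signs of $p$, $q$, $t$ and $p^2-q^2t$. Eliminating the roots in turn leaves $2^{O(L)}$ polynomials of degree $2^{O(L)}$. Fact (A4) below gives the VC bound.

Let $f_0$ be the center of the ball. Divide $I$ into $h^{-n}$ cubes of side $h$. Adding a smooth bump of height $\pm ch^s$ inside each cube keeps us in the ball, for every choice of signs. For cube $i$, let $x_i$ be its center, let $x_i'$ be a corner, and put $t_i=f_0(x_i)-f_0(x_i')$.

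If all these targets are approximated within $c'h^{s-k}$ in $W^{k,\infty}$, with $c'$ small, then the triples $(x_i,x_i',t_i)$ are shattered. This is impossible once $h^{-n}$ exceeds $CL^2$. ∎

This completes the proofs of Theorems 4.1 and 4.2.

## 6 Limitation

For $\Omega(n,m)\le w<\min(n+m,\max(2n+2,m))$, we do not prove a rate that is uniform over the whole unit ball. Theorem 4.2 excludes targets outside $\mathcal O_w$, and its density statement concerns the $C^1$ topology. We also do not determine new values of $\Omega(n,m)$.

The constructions use exact inverses and exactly affine tails of the activation, so they do not directly cover tanh or GELU. As with other bit-extraction results, the weights need high precision and are not chosen continuously in the target. The constants may grow rapidly with the dimensions, and we make no claim about training.

## 7 Conclusion

Leaky-ReLU MLPs of width $\min(n+m,\max(2n+2,m))$ approximate Hölder balls, in values and in derivatives, at the best rate available at any fixed width. For smoothness $s>1$ and targets in a $C^1$-open dense set, width $\Omega(n,m)$ already gives these rates. It remains open whether the exceptional targets can force a slower rate at that width.

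## A Standard Facts

**(A1) Splines** (Schumaker, 2007).

- The function $\Phi$ is $C^2$. Its integer translates sum to one, and $\sum_QQ\,\Phi(x-Q)-x$ is constant.
- The supremum norm of a spline is equivalent to the supremum of its coefficients.
- $\Phi(x)$ is a combination of the $\Phi(2x-Q)$, $Q\in\{0,\dots,r\}^d$, with dyadic rational coefficients.
- There are local quasi-interpolation operators $\mathcal Q_j$, with values in the splines of mesh $2^{-j}$, such that $\|u-\mathcal Q_ju\|_{W^{k,\infty}}\le C2^{-j(s-k)}\|u\|_{\mathcal H^s}$ for $k\in\{0,1\}$, $k<s$.

**(A2) Integer programming** (Lenstra, 1983). In fixed dimension, one can find an integer point of a rational polyhedron, or decide that none exists, in polynomial time.

**(A3) Semialgebraic functions** (Basu et al., 2006). Suppose a function is defined by a fixed first-order formula over the reals with rational coefficients. By quantifier elimination, comparing its value with a given number amounts to a fixed set of polynomial sign tests. On rational inputs, bisection therefore finds a value bounded by $2^K$ to accuracy $2^{-K}$, in time polynomial in $K$ and the input length.

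**(A4) VC dimension** (Goldberg & Jerrum, 1995). Suppose a class has $p$ real parameters and membership is a fixed Boolean combination of $q$ polynomial sign conditions of degree at most $d$. Then its VC dimension is at most $2p\log_2(8edq)$.

We also use that polynomial-time algorithms have polynomial-size circuits with gates of at most two inputs.

## B Practical Lemmas

A shear by $u$ may be used as an instruction of length $\operatorname{cost}(u)$ in any finite composition, since it is only applied on a compact set.

**Lemma B.1.**

1. *Affine functions have cost $0$, and $\operatorname{cost}(\rho)\le2$.*
2. *Cost is subadditive. It does not increase under scalar multiplication or precomposition with an affine surjection.*
3. *The function $u(x_1+g(x_{2:d}))$ has cost at most $\operatorname{cost}(u)+2\operatorname{cost}(g)$.*
4. *Fix $\delta>0$. Suppose that, for each compact $X'\subset X$ and all small $\lambda>0$, a program of length $L$ equals $S_{\lambda u}$ on $X'\times[-\delta,\delta]$. Then $\operatorname{cost}_X(u)\le L$.*

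*Proof.* For (1), apply $\sigma$ to $x$, add the result to $y$, and apply $\sigma^{-1}$ to $x$. This gives $S_\sigma$, and hence $S_\rho$, on the whole plane. For (2), compose shears or change coordinates. For (3), add $g$ to $x_1$, add $u(x_1)$ to $y$, and subtract $g$ from $x_1$. For (4), conjugate by $y\mapsto\lambda y$. ∎

The next lemma produces two copies of a function while evaluating it only once. Write $x^*=(-x_1,x_{2:d})$.

**Lemma B.2 (Reflection).** *Suppose $u$ vanishes on $\{x_1\le\eta\}$ for some $\eta>0$. Then $v(x)=u(x)-u(x^*)$ has cost at most $\operatorname{cost}(u)+8$.*

*Proof.* Put $\delta=\eta/30$. Let $R$ be the following program of length $4$:
$$y\leftarrow y+x_1,\quad x_1\leftarrow x_1+\rho_\delta(-y),\quad y\leftarrow y+2x_1,\quad x_1\leftarrow x_1+\rho_\delta(-y).$$
For $|y|\le2\delta$, direct substitution gives
$$R(x,y)=\begin{cases}(x,\ 3x_1+y)&\text{if }x_1\ge3\delta,\\(x^*,\ x_1-y)&\text{if }x_1\le-3\delta.\end{cases}$$
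If instead $|x_1|\le3\delta$, the first coordinate of $R(x,y)$ has absolute value at most $29\delta$, so $u$ vanishes there.

Hence $R^{-1}S_{\lambda u}R=S_{\lambda v}$ wherever $|y|\le\delta$ and $|\lambda v(x)|\le\delta$. Apply Lemma B.1(4). ∎

**A switch.** Define
$$\psi(y)=\sigma_{1/20}^{-1}\big(\sigma_{1/20}(y-4/5)-2/5\big).$$
This increasing bijection has slope $1$ outside $[0.75,1.25]$ and slope $1/\beta$ on $[0.85,1.15]$. For a function $U$ with $|U|\le(1-\beta)/50$, put $U_0=-U/(1-\beta)$ and
$$\Gamma_U(x,y)=\big(x,\ \psi^{-1}(\psi(y)+U_0(x))-U_0(x)\big).$$
This instruction has length at most $2\operatorname{cost}(U)+4$, and
$$\Gamma_U(x,y)=\begin{cases}(x,y)&\text{if }U(x)=0\text{ or }|y-1|\ge1/3,\\(x,y+U(x))&\text{if }|y-1|\le1/10.\end{cases}\tag{4}$$

**Lemma B.3 (Repetition).** *Suppose $u$ is bounded and vanishes for $|x_1|\ge3$. Then*
$$\operatorname{cost}\Big(\sum_{0\le i<2^l}u(\cdot-ie_1)\Big)\le C(\operatorname{cost}(u)+l+1).$$

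*Proof.* The case $l<4$ is immediate. Otherwise, split $i$ into residue classes modulo $16$ and rescale. We may then assume that $u$ vanishes for $|x_1|\ge1/5$.

Apply Lemma B.2 successively at the hyperplanes $x_1=2^{j-1}-1/4$, for $j=0,\dots,l$. The result $U$ consists of the desired copies at the integers and negated mirror copies at the half-integers. Its cost is at most $\operatorname{cost}(u)+8(l+1)$.

Four ramps give a function of $x_1$ that equals $1$ for $|x_1|\le1/5$ and $0$ for $|x_1|\ge0.24$. Applying the same reflections to it gives a function $\chi$ of cost $O(l+1)$. This function equals $1$ on the desired copies and $-1$ on the mirror copies.

Let $|y|\le1/10$ and let $\lambda$ be small. By (4), $S_{-\chi}\Gamma_{\lambda U}S_\chi$ adds exactly $\lambda$ times the desired sum to $y$. Apply Lemma B.1(4). ∎

**Lemma B.4 (One B-spline).** *For each $K\ge1$ there is a function $\hat\Phi$, supported in $[-1,r+1]^d$, with*
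$$\|\hat\Phi-\Phi\|_{W^{1,\infty}}\le2^{-K},\qquad\operatorname{cost}(\hat\Phi)\le CK^C.$$

*Proof.* Put $\Lambda(t)=\rho(t+1)-2\rho(t)+\rho(t-1)$, which is supported in $[-2,2]$, and define
$$I_lv(t)=\sum_{i\in\mathbb Z}v(i2^{-l})\Lambda(2^lt-i).$$
In the sharp case this is the piecewise linear interpolant. In the rounded case it is that interpolant averaged over intervals of radius $2^{-l}$.

Let $V(t)=\int_{-\infty}^tB$. For $v\in\{B,V\}$ we have $\|I_lv-v\|_{W^{1,\infty}}\le C2^{-l}$. We claim that $I_lv$ has cost $O(l^{r+1})$.

Subtracting $\min(\max(t,0),1)$ makes $V$ compactly supported, and $I_l$ of the subtracted function is a difference of two ramps. It therefore suffices to treat sums
$$\sum_{0\le i<2^l}p(i)\Lambda(t-i),\qquad\deg p\le r.$$

Expand $p(i)$ in the binary digits of $i$. There are $O(l^r)$ terms, each a product of at most $r$ distinct digits. Each term restricts the sum to those $i$ in which the specified digits equal $1$. Such a sum is a translate of the result of at most $r+1$ applications of Lemma B.3, one for each run of unspecified digits, from lowest to highest. At each application, the current function is supported within three repetition steps of the origin. Each term thus costs $O(l)$, proving the claim.

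For $d=1$, take $\hat\Phi=I_lB$. Given an approximation $g$ in dimension $d-1$ with error $\varepsilon\le1$, set
$$\hat\Phi(x)=\lambda^{-1}\big[(I_lV)(x_1+\lambda g(x_{2:d}))-(I_lV)(x_1)\big].$$
This vanishes where $g=0$. For small $\lambda$ and large $l$, it also vanishes when $x_1\notin[-1,r+1]$.

With $V$ in place of $I_lV$, the expression equals $\int_0^gB(x_1+\lambda t)\,dt$. Hence its $W^{1,\infty}$ error is at most $C(\varepsilon+\lambda+2^{-l}/\lambda)$. Take $\lambda=2^{-l/2}$ and $l=O(K)$, and use Lemma B.1(3) inductively. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 4.4

**Lemma C.1.** *Let $u$ be continuous and supported in $[-1/4,1/4]^d$. Suppose a circuit of size $S$ and weight $W$ computes $v$ on $\{0,\dots,2^K-1\}^d$. With $X=[-1/2,2^K-1/2]^d$,*
$$\operatorname{cost}_X\Big(\sum_Qv(Q)u(\cdot-Q)\Big)\le C\big(W+S^3+S\operatorname{cost}(u)\big).$$

*Proof.* **Step 1: instructions that permute boxes.** Let
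$$\mathcal B=\mathbb Z^{d+1}+[-1/3,1/3]^{d+1}.$$
Two ramps give a function $\theta$ with $\theta(t)=0$ for $t\le-2/3$ and $\theta(t)=1$ for $t\ge-1/3$. For integers $a,b$ and $i\ne j$, consider the instruction
$$z_i\leftarrow z_i+a\,\theta(z_j-b).\tag{5}$$
It is a program of length $4$. On the lattice it acts as the bijection $z_i\leftarrow z_i+a\mathbf 1[z_j\ge b]$, and it translates each box along with its center. Thus every composition of such instructions maps $\mathcal B$ onto itself. Being injective, it also preserves the complement of $\mathcal B$.

**Step 2: stacks.** Regard an integer in $[0,2^l)$ as a stack of $l$ bits, with the most significant bit on top. All stack heights below are independent of the input. Increasing the declared height places zero bits on top at no cost.

With $2^p$ instructions (5), we can add any integer function of the top $p$ bits of one stack to another coordinate. We can therefore *transfer* $p$ bits between stacks, while applying any permutation of $\{0,1\}^p$, with $2^{p+1}$ instructions. First write the permuted block above the receiving stack. Then read it there and subtract the original block from the first stack.

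Start at $(Q,0)$ and transfer all input bits, one at a time, to $x_1$. Reserve one zero bit for each gate. The stack now has height at most $S$, and all other coordinates are zero.

Using $y$ as temporary storage, we can exchange two adjacent bits with $O(S)$ instructions. Any bit can therefore be raised to the top with $O(S^2)$ instructions.

**Step 3: one gate.** Raise the $q$ inputs of a gate to the top. Read them as a pair $(i,j)$, where $i$ consists of the upper $\lceil q/2\rceil$ bits and $0\le j<M=2^{\lfloor q/2\rfloor}$. Let $b(i,j)$ be the value of the gate. Perform the following operations.

1. Add $\sum_{l<M}b(i,l)4^l$ to $y$, and regard $y$ as a stack of height $2M$.
2. Transfer $i$ to $y$, add $2\cdot4^j$ to $y$, and transfer $i$ back. Now $y$ consists of $M$ pairs $(\mu,b)$, and only the pair in position $j$ has $\mu=1$.
3. Place a zero bit $e$ on top of $y$. Repeat the following $M$ times: transfer the top three bits to $x_1$ using the permutation $(e,\mu,b)\mapsto(e\oplus\mu b,\mu,b)$, and transfer the top bit back.

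Here $\oplus$ is addition modulo $2$. After these $O(2^{q/2})$ instructions, $y=b(i,j)$.

One further instruction writes this value into its reserved position in $x_1$. Now reverse operations 1–3. They do not depend on or alter the bits below the gate inputs, so the reversal restores $y=0$ and keeps the new bit.

Processing all gates gives a program $T$ of length $O(W+S^3)$. It sends $(Q,0)$ to a lattice point whose first coordinate contains all the gate values.

**Step 4: adding the function.** Write $v(Q)=\sum_la_lb_l(Q)$ in terms of the output bits. Let $T_l$ raise bit $b_l$ and transfer it to $y$. Put
$$U=\sum_{0\le i<2^S}u(\cdot-ie_1),$$
which has cost at most $C(\operatorname{cost}(u)+S)$ by Lemma B.3. Consider the composition
$$T^{-1}\circ\prod_l\big(T_l^{-1}\circ\Gamma_{\lambda a_lU}\circ T_l\big)\circ T.\tag{6}$$
Let $x\in X$ and $|y|\le1/20$, and let $\lambda$ be small.

Suppose $(x,y)$ lies in the box centered at $(Q,0)$. The maps $T$ and $T_l$ preserve its displacement from the box center. By (4), the $l$-th factor adds $\lambda a_lb_l(Q)u(x-Q)$ to the last coordinate of this displacement. That coordinate stays in $[-1/10,1/10]$. Hence (6) adds exactly $\lambda v(Q)u(x-Q)$ to $y$.

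Otherwise $(x,y)\notin\mathcal B$. Each switch in (6) is the identity outside $\mathcal B$, and the other maps preserve the complement of $\mathcal B$. Thus (6) fixes $(x,y)$, as required.

Lemma B.1(4) completes the proof. ∎

To prove Theorem 4.4, take $\hat\Phi$ from Lemma B.4 with error $c2^{-2K}$ and put
$$\hat g=\sum_Qv(Q)\hat\Phi(\cdot-Q).$$
The supports have bounded overlap, so the error bound holds.

Extend $v$ by zero and split $Q$ into residue classes modulo $4(r+1)$. After an affine change of variables, each class has the form in Lemma C.1, with an index range large enough to cover $X$. Reindexing adds only polynomially many small gates. Summing over the boundedly many classes gives the cost bound. ∎

### C.2 Proof of Lemma 4.5

Extend $u$ to a function supported in $[-1,2]^n$ with $\mathcal H^s$ norm at most $C$. Put $u_{-1}=0$ and $\varepsilon_j=2^{-\lceil js\rceil}$. Define
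$$u_j=u_{j-1}+\varepsilon_j\sum_Qd_j(Q)\Phi(2^j\cdot-Q).$$
Choose the integers $d_j(Q)$ by rounding, so that the level-$j$ coefficients of $u_j$ are within $\varepsilon_j$ of those of $\mathcal Q_ju$.

Fact (A1) gives (2) and the bound on $v$. It also gives $\|\mathcal Q_ju-u_{j-1}\|_\infty\le C\varepsilon_j$, and hence $|d_j(Q)|\le C$. Moreover, $d_j(Q)=0$ for $|Q|>C2^j$. Thus $d_j$ is given by boundedly many gates with $jn+O(1)$ inputs each.

By the refinement relation, the level-$J$ coefficient at $Q$ depends only on those $d_j(Q')$ with $|Q'-2^{j-J}Q|_\infty\le r$. There are boundedly many for each $j$. Combining them takes polynomial time in $J$ and involves dyadic numbers with $O(J)$ digits. The total weight is at most
$$C\sum_{j\le J}2^{jn/2}+CJ^C\le C2^{Jn/2}.\qquad∎$$

## D Proofs for Section 5.1

### D.1 Proof of Lemma 5.1

**Linearization.** For a real affine map $P(x)=Mx+b$, let $R(P,A,z)$ be the Gram determinant of the columns of $[\,M+A\mid z-b\,]$. Then
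$$R(P,A,z)=\det\big((M+A)^{\mathsf T}(M+A)\big)\operatorname{dist}\big(z,(P+A)(\mathbb R^n)\big)^2.\tag{7}$$
Let $\mu(P)$ list all monomials of degree at most $2n+2$ in the coefficients of $H^2P$. We can write
$$R(P,A,z)=\mu(P)\cdot\nu,$$
where $\nu$ is a rational vector computable from $H,A,z$ in polynomial time. Its dimension is fixed. For $P\in\mathcal P_H$, the entries of $\mu(P)$ are integers bounded by $H_0=H^{6n+6}$.

Consider all tuples $\kappa$ of linearly independent integer vectors with entries bounded by $H_0$. There are at most $H^C$ of them. Suppose the span of $\kappa$ contains $\mu(P')$ for some real affine map $P'$ with coefficients in $[-H,H]$. These maps form a compact set, and we let $P_\kappa$ be its lexicographically least element.

Let $\mathcal P'$ consist of $\mathcal P_H$ and all the $P_\kappa$. It has at most $H^C$ elements and does not depend on $A$ or $z$.

**Separation.** We show that, for a suitable $\gamma=H^{-C}$ and with probability at least $1-1/H$,
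$$|P(x)+Ax-P'(x')-Ax'|\ge\gamma|x-x'|\tag{8}$$
holds for all $P,P'\in\mathcal P'$, all $x,x'\in\mathbb R^n$ and all $A$ with $\|A-A_0\|\le\gamma$.

Fix $P=(M,b)$ and $P'=(M',b')$. The columns of $M-M'$ and the vector $b-b'$ span a space of dimension at most $n+1$. Since $D\ge2n+1$, there is an $n\times D$ matrix $E$ with orthonormal rows that annihilates this space. Applying $E$ to the vector in (8) gives $E(M+A)(x-x')$.

If the smallest singular value of $E(M+A_0)$ is below $2\gamma$, some column lies within $2\sqrt n\,\gamma$ of the span of the others. Conditioned on those columns, this confines one column of $A_0$ to a slab of width $O(\gamma)$. The probability is at most $C\gamma H$. A union bound over all pairs proves (8).

Taking $P=P'$ in (8) shows that the first factor in (7) is at least $\gamma^{2n}$ for all $P\in\mathcal P'$.

**The algorithm.** Put $\eta=H^{-a}$. By (7), the true map $P$ satisfies $R(P,A,z)\le H^{2n+1}\eta^2$ for large $H$. Thus $\mu(P)$ belongs to
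$$\mathcal K=\{\xi\text{ an integer vector}:\ |\xi|_\infty\le H_0,\ |\xi\cdot\nu|\le H^{2n+1}\eta^2\}.$$

Find a maximal linearly independent tuple $\kappa$ in $\mathcal K$. This takes boundedly many applications of (A2). Indeed, $\mathcal K$ is symmetric, so to extend a tuple it suffices to try the additional constraint $\ell\cdot\xi\ge1$ for each $\ell$ in an integer spanning set of its orthogonal complement.

The span of $\kappa$ contains $\mu(P)$, so $P_\kappa$ is defined. By Cramer's rule, $\mu(P_\kappa)$ is a combination of the vectors of $\kappa$ with coefficients bounded by $H^C$. Therefore
$$R(P_\kappa,A,z)\le H^C\eta^2.$$

Let $x'\in\mathbb R^n$ minimize $|z-P_\kappa(x')-Ax'|$. By (7), this minimum is at most $H^C\gamma^{-n}\eta$. By (8),
$$|x-x'|\le H^C\gamma^{-n-1}\eta.$$
None of these exponents depends on $a$. Choose $a$ so large that $\eta\le\gamma$ and the last bound is at most $1/(2H)$.

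Finally, for each length of $\kappa$, the point $x'$ is a fixed semialgebraic function of $(\kappa,A,z,H)$. Fact (A3) computes it to accuracy $1/(2H)$. ∎

### D.2 Proof of Proposition 5.2

We may assume that $J$ is large.

**Step 1: a rational approximation.** Apply Lemma 4.5 coordinatewise to obtain $f_J$, with $\|f_J\|_{C^2}\le C4^J$. Put $H=2^{\lceil(s+3)J\rceil}$.

Triangulate the grid of mesh $1/H$ by ordering the coordinates in each cube. Let $F$ be the piecewise affine map whose vertex values are those of $f_J$, rounded to $H^{-2}\mathbb Z^w$. Then
$$\|F-f_J\|_{W^{1,\infty}}\le C4^J/H.$$
All affine pieces of $F$ have coefficients in $H^{-2}\mathbb Z\cap[-H,H]$.

Put $D=w-1$, take $a$ from Lemma 5.1, and set $\delta=H^{-a-2}$. Let $\tilde F$ be the convolution of $F$ with $\delta^{-n}\Phi(\cdot/\delta)$. Then
$$\|\tilde F-F\|_\infty\le\tfrac12H^{-a},\qquad\|\tilde F\|_{C^3}\le H^C,\qquad\|\tilde F-f_J\|_{W^{1,\infty}}\le C2^{-Js}.\tag{9}$$

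**Step 2: a small linear perturbation.** For $A\in[-1/H,1/H]^{w\times n}$, define
$$Z^i(x)=Ax+(\tilde F_1(x),\dots,\tilde F_i(x),0,\dots,0),\qquad0\le i\le w.$$
The map $Z^0$ is linear, and $Z^w$ approximates $f$ to the required accuracy. Let $Y^i$ be $Z^{i-1}$ with coordinate $i$ deleted.

Choose $A$ uniformly at random. For a suitable $\gamma_1=H^{-C}$, each $Y=Y^i$ satisfies, with probability at least $1-1/H$,
$$|Y(x)-Y(x')|\ge2\gamma_1|x-x'|\qquad\text{on }[-1,2]^n.\tag{10}$$
To see this, consider the secant map
$$(x,\omega,t)\mapsto\int_0^1DY(x+ut\omega)\omega\,du,\qquad|\omega|=1.$$
It is $H^C$-Lipschitz on a fixed compact parameter set of dimension $2n$. A net of $C(H^C/\gamma_1)^{2n}$ points approximates its values within $\gamma_1$. At each net point, the probability that its norm is below $3\gamma_1$ is at most $(C\gamma_1H)^D$. Since $D>2n$, a union bound applies.

Fix $A$ so that (10) holds for all $i$ and Lemma 5.1 applies to each matrix obtained by deleting a row. Round $A$ to $O(J)$ binary digits, finely enough that Lemma 5.1 still applies and (10) holds with $\gamma_1$ in place of $2\gamma_1$.

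**Step 3: the exact shears.** Fix $i$ and write $Y=Y^i$. Let $O$ be the open $\tau$-neighborhood of $Y(I)$, where $\tau=H^{-C}$ is sufficiently small.

Suppose $|z-Y(x)|<\tau$ with $x\in I$. Every minimizer of $\frac12|Y(\cdot)-z|^2$ on $[-1,2]^n$ lies within $2\tau/\gamma_1$ of $x$. On that ball the Hessian is
$$DY^{\mathsf T}DY+(Y-z)\cdot D^2Y,$$
and its eigenvalues are at least $\gamma_1^2/2$. The minimizer $\pi(z)$ is therefore unique. By the implicit function theorem, $\|\pi\|_{C^2(O)}\le H^C$.

We also require $\tau\le H^{-a}/2$ and $2\tau/\gamma_1\le1/H$. Put $g=\tilde F_i\circ\pi$. Then $\|g\|_{C^2(O)}\le H^C$, and the shear by $g$ in coordinate $i$ sends $Z^{i-1}$ to $Z^i$.

**Step 4: a circuit for $g$.** Let $h=H^{-b}$, with the integer $b$ chosen in Step 5. For $z\in O\cap h\mathbb Z^D$, proceed as follows.

1. By (9), Lemma 5.1 applies to $z$. It gives $\hat x$ within $2/H$ of $\pi(z)$.
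2. Compute the boundedly many vertex values of $F$ near $\hat x$. This uses boundedly many copies of the circuit in Lemma 4.5.
3. Compute $g(z)$ to accuracy $h^2$ by (A3).

To justify the last step, note that convolution with a B-spline amounts to repeated one-variable integration of piecewise polynomials on polyhedra. Near $\hat x$, the map $\tilde F$ is therefore a fixed semialgebraic function of the position, the nearby vertices and their values, $H$ and $\delta$. The point $\pi(z)$ is the unique minimizer on the ball of radius $2/H$ around $\hat x$, so $g(z)$ is defined by a fixed formula.

The resulting circuit has size $CJ^C$ and weight $C2^{Jn/2}$. Truncate its output to a fixed interval containing the range of $g$. Its values outside $O$ are irrelevant.

**Step 5: assembly.** Use the output at $hQ$ as the coefficient of $\Phi(\cdot/h-Q)$. By Taylor's theorem and (A1), this spline is within $H^Ch$ of $g$ in $W^{1,\infty}$ on the $\tau/2$-neighborhood of $Y(I)$, provided $b$ is large. Theorem 4.4, with $K=O(J)$, gives $\hat g$ with the same error bound. Its cost is $C2^{Jn/2}$ on a fixed cube containing $O$.

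Starting from $Z^0$, apply these $w$ approximate shears. Let $e_i$ be the $W^{1,\infty}(I)$ error relative to $Z^i$ after step $i$. While $e_{i-1}<\tau/4$, inequality (3) and the corresponding estimate for values give
$$e_i\le H^C(e_{i-1}+h),\qquad e_0=0.$$
Neither this exponent nor $\tau$ depends on $b$. A sufficiently large constant $b$ therefore ensures $e_i<\min(\tau/4,1/H)$ for all $i$. The network has width $w$, depth $C2^{Jn/2}$ and error $C2^{-J(s-k)}$. ∎

## E Proof of Lemma 5.3

Call a finite composition of the factors in the lemma *admissible*. Inverses of admissible maps are admissible. Fix a small $\varepsilon>0$.

**Step 1: a volume-preserving straightening.** Extend $G$ slightly beyond $I$ and choose a smooth frame transverse to it. Such a frame exists because the cube is contractible. This extends $G$ to an orientation-preserving $C^1$ embedding of a box
$$E=[-\eta,1+\eta]^n\times[-\eta,\eta]^{w-n}.$$
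Approximate the extension in $C^1$ by a smooth embedding $\Psi_0$. We can arrange that $G(I)\subset\Psi_0(\operatorname{int}E)$ and that the first $n$ coordinates of $\Psi_0^{-1}G$ are within $\varepsilon$ of the identity in $C^1$.

There is a smooth isotopy of embeddings of $E$ from $\Psi_0$ to the inclusion. It is obtained by rescaling to the derivative at an interior point and then using connectedness of $GL_w^+(\mathbb R)$. Multiply this isotopy by $e^{\lambda t}$, with $\lambda$ large. The resulting isotopy $\Psi_t$ satisfies
$$\det D\Psi_t\ge\det D\Psi_0,\qquad\Psi_1(z)=e^\lambda z.$$

Define $\Theta_t(z)=(z_{1:w-1},\theta_t(z))$ by
$$\int_0^{\theta_t(z)}\det D\Psi_t(z_{1:w-1},y)\,dy=\int_0^{z_w}\det D\Psi_0(z_{1:w-1},y)\,dy.$$
The determinant inequality ensures that $\Theta_t$ embeds $E$ into itself. The maps
$$\Xi_t=\Psi_t\circ\Theta_t\circ\Psi_0^{-1}$$
preserve volume, and $\Xi_0$ is the inclusion. Since $w>n$, the first $n$ coordinates of $e^{-\lambda}\Xi_1$ equal those of $\Psi_0^{-1}$.

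**Step 2: approximation by shears.** The velocity field $V_t$ of $\Xi_t$ is divergence-free on a set smoothly parametrized by $\operatorname{int}E$. The Poincaré lemma on this box gives a smooth antisymmetric matrix field $a$ with
$$(V_t)_i=\sum_j\partial_ja_{ij}(t,\cdot).$$
Approximate $a$ in $C^2$ by an antisymmetric polynomial matrix near the compact track of $G(I)$.

Every polynomial is a linear combination of powers of linear forms. The approximating velocity is consequently a finite sum of fields
$$c(t)(\xi\cdot z)^lv,\qquad\xi\cdot v=0.$$
An Euler step for such a field is admissible. Flows depend continuously in $C^1$ on their vector fields, and the Euler splitting scheme converges in $C^1$ on compact sets whose trajectories exist. (See Hwang, 2025, Lemmas C.8 and C.9.)

We obtain a smooth admissible map $T$ such that
$$T\circ G=(\varphi,g),\qquad\|\varphi-\mathrm{id}\|_{C^1(I)}<2\varepsilon.$$
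Both $\varphi$ and $g$ belong to $\mathcal H^s$. It remains to factor this map exactly.

**Step 3: exact factorization.** Extend $\varphi-\mathrm{id}$ and $g$ to $\mathbb R^n$ by higher-order reflection and a cutoff. This extension operator is bounded on both $C^1$ and $\mathcal H^s$. For small $\varepsilon$, we have $\|D\varphi-\mathrm{Id}\|\le1/2$ everywhere. Each map
$$\varphi^i(x)=(\varphi_1(x),\dots,\varphi_i(x),x_{i+1},\dots,x_n)$$
is then a diffeomorphism of $\mathbb R^n$ whose inverse is locally in $\mathcal H^s$.

From the state $(\varphi^{i-1}(x),0)$, perform three operations.

1. Write $\varphi_i(x)$ in coordinate $n+1$. It is a function of the $n$ stored coordinates $\varphi^{i-1}(x)$.
2. Subtract $x_i$ from coordinate $i$. It is a function of $\varphi^i(x)$, which is now stored in $n$ other coordinates.
3. Exchange coordinates $i$ and $n+1$.

These operations are admissible and produce $(\varphi^i(x),0)$. After $n$ rounds, write the components of $g(x)$ into the remaining coordinates, as functions of $\varphi(x)$. Finally apply $T^{-1}$.

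The same $T$ works on a small $\mathcal H^s$-ball around $G$. The inverse function and composition estimates are uniform on that ball, which proves the last assertion. ∎
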